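# Minimax exponents for the singular values of the estimation error in high-dimensional multi-response subgroup regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latent subgroups distort the estimated coefficient matrix of a multi-response regression, but they cannot distort all combinations of the responses equally. We study how small each singular value of the estimation error can be made. The model has $n$ subjects, $p\le c_0n$ independent sub-Gaussian covariates with bounded densities, $q\le p$ responses and standard Gaussian errors. There is a fixed number $K$ of bounded intercept vectors, which need not be separated, and memberships may depend arbitrarily on the covariates. Let $m_j$ be the least $m\ge1$ with $\binom{m+j}{j}>K$. For $p\ge n^{1-2^{1-K}}$ and $j\le\min(K,q)$, the minimax size of the $j$th singular value is $(p/n)^{1/(2m_j)}$, up to a factor of order $\sqrt{\log(n/p)}$. The lower bound also holds for smaller $p$, where we determine the exponent within a factor of two. An example shows that some lower restriction on $p$ is needed for the exact formula.

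**Keywords:** multi-response regression; subgroup analysis; minimax lower bound; singular values; polynomial interpolation

## 1 Introduction

Clinical and genomic studies often record several outcomes for subjects who belong to unobserved subpopulations. If membership is related to the covariates, a regression that ignores it confuses subgroup differences with covariate effects. It is therefore important to know how much of the coefficient matrix can be recovered when the subgroups overlap.

One approach fits a mixture with a parametric model for membership [1]. Another, due to Ma and Huang [2], gives every subject an intercept and fuses the intercepts with a concave penalty. Wu, Zhou and Zheng [3] extended this approach to several responses. For fixed $K$ and $q$ and balanced groups, their theory provides a local minimizer whose coefficient error is of order $\sqrt{p\log n/n}$, once the gaps between groups are of larger order. It does not say whether the data can single out that minimizer. Stokell et al. [4] observed that gaps this small do not allow exact recovery of the groups. That observation leaves open the accuracy attainable for the coefficients.

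Two other lines of work are close to this question. For Gaussian mixtures without covariates, the optimal rate for the mixing distribution is $n^{-1/(4K-2)}$ in one dimension [5, 6], with an additional term $(q/n)^{1/4}$ in dimension $q$ [7]. For multi-response regression with hidden variables, Bing et al. [8] estimate the part of the coefficient matrix that is orthogonal to the hidden effects. With $K$ subgroups, this leaves out up to $K-1$ response directions. These results do not describe the accuracy attainable within those directions.

In this article, we show that the attainable accuracy is governed by the integers

$$m_j=\min\Big\{m\ge1:\binom{m+j}{j}>K\Big\}.\tag{1}$$

There are two main contributions, both under Conditions 3.1–3.3 below. First, we construct balanced subgroups that force the $j$th singular value of the error of any estimator to be at least of order $(p/n)^{1/(2m_j)}$, up to a logarithm. Second, we construct estimators that attain these exponents when $p\ge n^{1-2^{1-K}}$. For large $K$, the exponent is thus $1/(2K)$ for the first singular value and about $1/(2\sqrt{2K})$ for the second. It reaches $1/4$ near $j=\sqrt{2K}$, and reaches the parametric value $1/2$ only at $j=K$.

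Several tools come from earlier work. Moment matching and Hermite estimates follow [6], and hiding a direction by matching moments is familiar from [9]. Reducing the dimension before estimating moments follows [7], and principal components of residuals are used in [8]. Diakonikolas and Kane [10] use polynomials that nearly vanish at the components to learn mixtures. Our use of a finite game is adapted from sample compression [11].

Section 2 gives the model and outlines the estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Appendix.

## 2 Multi-response regression with overlapping subgroups

### 2.1 Model setting

We use the model $Y=XB+W\alpha+E$ of [3] with independently sampled subjects. The data are $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, where

$$y=B^{\mathrm T}x+\alpha_z+e.\tag{2}$$

The label $z\in\{1,\dots,K\}$ is unobserved. The matrix $B\in\mathbb R^{p\times q}$, the intercepts $\alpha_k$ and the membership probabilities $P(z=k\mid x)$ are unknown. These probabilities may be any measurable functions of $x$.

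Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We study the losses

$$\sigma_j(\widehat B-B)=\min_{\operatorname{codim}\mathcal V=j-1}\ \max_{v\in\mathcal V,\ \|v\|=1}\|(\widehat B-B)v\|.\tag{3}$$

Since $Bv$ is the coefficient vector of the composite response $v^{\mathrm T}y$, the loss (3) is the worst error that remains after $j-1$ response directions are set aside.

### 2.2 Algorithm

The estimator uses a separate third of the sample for each of three steps. Appendix A.4 specifies them completely.

**Step 1.** Compute least squares and the leading principal components of its residuals. This reduces the problem to at most $K$ responses and a bounded coefficient matrix.

**Step 2.** For any $j$ responses, some nonzero polynomial of degree at most $m_j$ vanishes at the $K$ intercepts. Keep the coefficient matrices that are compatible with such a relation. There may be exponentially many well-separated ones. Nevertheless, we can draw a subspace $S\subset\mathbb R^p$ of bounded dimension such that the part of $B$ orthogonal to $S$ has a small $j$th singular value.

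**Step 3.** For every unit vector $v$ and every $\beta$ in a ball of $S$, estimate the order of magnitude of $\|Bv-\beta\|$. Return a matrix compatible with all these estimates.

The procedure is designed to establish attainability. We do not claim that it runs in polynomial time.

## 3 Theoretical properties

### 3.1 Notation and conditions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_S$ for the orthogonal projection onto $S$. Put $\eta=\sqrt{p/n}$ and fix $\delta\in(0,1/4]$. Positive constants $c,C,c_0,\dots$ depend only on $K$, $\delta$ and the numbers $L,R$ below.

**Condition 3.1** The coordinates $x_l$ of $x$ are independent, with mean zero, variance one, densities bounded by $L$, and $E\exp(x_l^2/L^2)\le2$.

**Condition 3.2** The error $e\sim N(0,I_q)$ is independent of $(x,z)$, and $\max_k\|\alpha_k\|\le R$.

**Condition 3.3** The integer $K\ge2$ is fixed, and $1\le q\le p\le c_0n$ for a sufficiently small $c_0$.

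Condition 3.1 covers Gaussian and uniform designs. Groups may be empty or coincide, so $K$ is only an upper bound on their number.

Fix any covariate law satisfying Condition 3.1. Let $\mathcal R_j$ be the infimum of all $r$ for which some estimator, possibly randomized, satisfies $P\{\sigma_j(\widehat B-B)>r\}\le\delta$ in every model (2) obeying Condition 3.2.

### 3.2 Main results

**Theorem 3.1** Assume Conditions 3.1–3.3, and let $j\le\min(K,q)$ and $m=m_j$. There are constants $b_0,c>0$ with the following property. For every estimator $\widehat B$ and every

$$b\in\Big[\big\{\eta\sqrt{\log(n/p)}\big\}^{1/m},\ b_0\Big],$$

there is a model with $\min_{k\ne k'}\|\alpha_k-\alpha_{k'}\|\ge b$ and all membership probabilities at least $1/(2K)$ in which

$$P\{\sigma_j(\widehat B-B)>c\,\eta\,b^{1-m}\}>1/2.$$

In particular,

$$\mathcal R_j\ge c\,(p/n)^{1/(2m)}\{\log(n/p)\}^{-(m-1)/(2m)}.\tag{4}$$

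**Remark 3.1** Let $q$ be fixed, $p\le n^\theta$ for some $\theta<1$, and $j<K$, and take the smallest permitted $b$. The rate $\phi_n$ in Theorems 3.1 and 3.2 of [3] then has order $\sqrt{p\log n/n}$. Both $b$ and the bound (4) exceed $\phi_n$ by a power of $n$. Thus the group-size and separation requirements of [3] hold with probability tending to one, but no estimator achieves $\phi_n$ uniformly. This is compatible with [3], which asserts only that a good local minimizer exists.

**Theorem 3.2** Assume Conditions 3.1–3.3. In every model (2), each of the following bounds holds with probability at least $1-\delta$.

(a) One estimator $\widehat B$, together with subspaces $\widehat{\mathcal V}_j\subset\mathbb R^q$ of codimension $j-1$ computed from the data, satisfies

$$\sigma_j(\widehat B-B)\le\max_{v\in\widehat{\mathcal V}_j,\ \|v\|=1}\|(\widehat B-B)v\|\le C\big\{(p/n)^{1/(2m_j)}+n^{-1/2^{K+1}}\big\}$$

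simultaneously for all $j\le\min(K-1,q)$.

(b) A second estimator satisfies $\sigma_j(\widehat B-B)\le C(p/n)^{1/(4m_j)}$ for all such $j$.

(c) If $q\ge K$, ordinary least squares satisfies $\sigma_K(\widehat B-B)\le C\sqrt{p/n}$.

Part (a) also identifies response combinations that are estimated accurately. Since $m_j\ge2$ for $j<K$ and $m_K=1$, the two theorems give the following result.

**Corollary 3.1** Under Conditions 3.1–3.3, if $p\ge n^{1-2^{1-K}}$, then for every $j\le\min(K,q)$,

$$\frac{c}{\sqrt{\log(n/p)}}\Big(\frac pn\Big)^{1/(2m_j)}\le\mathcal R_j\le C\Big(\frac pn\Big)^{1/(2m_j)}.$$

For smaller $p$, (4) and Theorem 3.2(b) place the exponent between $1/(4m_j)$ and $1/(2m_j)$. In that range an additional obstruction appears.

**Proposition 3.1** Assume Conditions 3.1–3.3 and $|x_l|\le L$ for all $l$. If $2j\le K$ and $2j-1\le q$, then $\mathcal R_j\ge cn^{-1/6}$.

For $K=4$, $j=2$ and $p=q=3$, the formula in Corollary 3.1 would give $n^{-1/4}$. Hence the restriction on $p$ cannot simply be removed.

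## 4 Examples

Table 1 lists the exponents for several values of $K$. In each row, $m_j=2$ for all omitted indices $j<K$.

**Table 1.** The exponent $1/(2m_j)$ of $p/n$ in Corollary 3.1.

| $K$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ | $j=K$ |
|---|---|---|---|---|---|---|
| 3 | 1/6 | 1/4 | 1/2 | – | – | 1/2 |
| 6 | 1/12 | 1/6 | 1/4 | 1/4 | 1/4 | 1/2 |
| 10 | 1/20 | 1/8 | 1/6 | 1/4 | 1/4 | 1/2 |
| 20 | 1/40 | 1/10 | 1/8 | 1/6 | 1/4 | 1/2 |

The column $j=2$ shows the mechanism. Three intercepts at the corners of a triangle can cancel any small covariate effect on the means of two responses, through a change in the membership probabilities. Six suitably placed intercepts can also hold the second moments fixed, and ten can hold the third moments fixed. Five intercepts always lie on a conic. Its equation gives a second-moment relation, which Step 2 exploits.

## 5 Conclusions

Under Conditions 3.1–3.3 and for $p\ge n^{1-2^{1-K}}$, the minimax exponent of the $j$th singular value is determined by the least degree of a hypersurface that can be passed through any $K$ points of $\mathbb R^j$. We have not determined the exact logarithmic factor or the exact exponents for smaller $p$. Unknown error covariance and efficient computation also remain to be studied.

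## References

[1] Shen J, He X. Inference for subgroup analysis with a structured logistic-normal mixture model. Journal of the American Statistical Association, 2015, 110: 303–312.

[2] Ma S, Huang J. A concave pairwise fusion approach to subgroup analysis. Journal of the American Statistical Association, 2017, 112: 410–423.

[3] Wu J, Zhou J, Zheng Z. Subgroup analysis for multi-response regression. Journal of University of Science and Technology of China, 2021, 51(3): 216–227.

[4] Stokell B G, Shah R D, Tibshirani R J. Modelling high-dimensional categorical data using nonconvex fusion penalties. Journal of the Royal Statistical Society Series B, 2021, 83: 579–611.

[5] Heinrich P, Kahn J. Strong identifiability and optimal minimax rates for finite mixture estimation. Annals of Statistics, 2018, 46: 2844–2870.

[6] Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics, 2020, 48: 1981–2007.

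[7] Doss N, Wu Y, Yang P, Zhou H H. Optimal estimation of high-dimensional Gaussian location mixtures. Annals of Statistics, 2023, 51: 62–95.

[8] Bing X, Ning Y, Xu Y. Adaptive estimation in multivariate response regression with hidden variables. Annals of Statistics, 2022, 50: 640–672.

[9] Diakonikolas I, Kane D M, Stewart A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proceedings of FOCS, 2017.

[10] Diakonikolas I, Kane D M. Small covers for near-zero sets of polynomials and learning latent variable models. Proceedings of FOCS, 2020.

[11] Moran S, Yehudayoff A. Sample compression schemes for VC classes. Journal of the ACM, 2016, 63(3): Article 21.

[12] Rudelson M, Vershynin R. Small ball probabilities for linear images of high-dimensional distributions. International Mathematics Research Notices, 2015, 2015(19): 9594–9617.

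[13] Carbery A, Wright J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 2001, 8: 233–248.

[14] Goldberg P W, Jerrum M R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995, 18: 131–148.

[15] van der Vaart A W, Wellner J A. Weak Convergence and Empirical Processes. New York: Springer, 1996.

[16] Vershynin R. Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing: Theory and Applications. Cambridge University Press, 2012: 210–268.

## Appendix

For a polynomial $f$, let $\|f\|$ be the Euclidean norm of its coefficients. Let $f^\sharp$ be obtained by replacing each monomial $r^\gamma$ by the product Hermite polynomial $\mathrm{He}_\gamma(r)$. Then $Ef^\sharp(a+e)=f(a)$ for standard Gaussian $e$. "Bounded" always means bounded by a constant in the sense of Section 3.1.

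### A.1 Proof of Proposition 3.1

We first record the moment-matching inequality, as in [6]. Let $\nu,\nu'$ be probability measures on a bounded ball about the origin, with $\nu'$ centered. Let $\varphi$ be the standard Gaussian density. Then

$$\mathrm{KL}(\nu*\varphi\,\|\,\nu'*\varphi)\le C\sum_\gamma\frac1{\gamma!}\Big(\int r^\gamma\,d(\nu-\nu')\Big)^2.\tag{A1}$$

Indeed, Jensen's inequality gives $\nu'*\varphi\ge c\varphi$. Also $(\nu*\varphi)/\varphi=\sum_\gamma(\int r^\gamma d\nu)\mathrm{He}_\gamma/\gamma!$. Now use $\mathrm{KL}\le\chi^2$ and orthogonality.

Put $k=2j-1$ and $b=an^{-1/6}$, where $a$ is a small constant. Fix a regular simplex centered at zero in $\mathbb R^k$. It has $k+1\le K$ vertices. For a small constant $c_1$, the point $s=c_1(x_1,\dots,x_k)$ always lies in this simplex. Given $x$, draw a vertex $\omega$ with conditional mean $s$.

Consider the two models whose first $k$ responses are $\pm b(\omega-s)$ plus noise, and whose other responses are pure noise. Both have the form (2), and $\sigma_k(B_+-B_-)=2c_1b$. Given $x$, their mixing distributions are centered and have equal second moments. By (A1), the divergence between the two samples is at most $Cnb^6=Ca^6$. For small $a$, their total variation distance is therefore at most $1/3$.

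Weyl's inequality gives

$$2c_1b\le\sigma_j(\widehat B-B_+)+\sigma_j(\widehat B-B_-).$$

Hence in one of the models the loss is at least $c_1b$ with probability at least $1/3>\delta$. ∎

### A.2 Proof of Theorem 3.1

*The subgroups.* The set $\{a\in\mathbb N_0^j:\sum_la_l\le m-1\}$ has $\binom{m-1+j}{j}\le K$ points. By Newton's interpolation formula, no nonzero polynomial of degree less than $m$ vanishes on it. Enlarge it to $K$ distinct lattice points and translate these to have mean zero. Call the resulting points $a_1,\dots,a_K$, and put $b_0=\min(1,R/\max_k\|a_k\|)$.

The linear map $w\mapsto(\sum_kw_ka_k^\gamma)_{|\gamma|<m}$ is onto. Using a right inverse, we obtain polynomials $w_k(s)$ in $s\in\mathbb R^j$ such that $w_k(0)=1/K$ and

$$\sum_kw_k(s)f(a_k)=K^{-1}\sum_kf(a_k-s)\qquad(\deg f<m).$$

In particular, $\sum_kw_k(s)=1$. Choose $s_0\in(0,1]$ such that $w_k(s)\ge1/(2K)$ for all $k$ when $\|s\|\le s_0$. For these $s$, define

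$$\nu_s=\sum_kw_k(s)\,\delta_{b(a_k+s)}.$$

The moments of $\nu_s$ and $\nu_0$ agree in degrees below $m$. In any degree $k\ge m$, they differ by at most $(Cb)^k\|s\|$. By (A1),

$$\mathrm{KL}(\nu_s*\varphi\,\|\,\nu_0*\varphi)\le Cb^{2m}\|s\|^2.\tag{A2}$$

For $\|s\|>s_0$, redefine $w_k(s)=1/K$. The divergence is then at most $b^2\|s\|^2/2$, by convexity.

*The prior.* Let $U\in\mathbb R^{p\times j}$ have independent $N(0,1/p)$ entries, conditioned on $\|U\|_F^2\le2j$. The conditioning event has probability at least $1/2$. Put $\epsilon=a\eta b^{1-m}$ for a small constant $a$, and set

$$B=(\epsilon U,0),\qquad\alpha_k=(ba_k,0),\qquad P(z=k\mid x)=w_k(\epsilon U^{\mathrm T}x/b).$$

These models have the required gaps and membership probabilities. Given $x$, the first $j$ responses have law $\nu_s*\varphi$ with $s=\epsilon U^{\mathrm T}x/b$.

The assumption on $b$ gives $b/\epsilon\ge a^{-1}\sqrt{\log(n/p)}$ and $\epsilon\le a$. The vector $U^{\mathrm T}x$ is sub-Gaussian, uniformly in $U$. Averaging the two divergence bounds over $x$ therefore gives at most

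$$Cb^{2m-2}\epsilon^2+C\epsilon^2\exp(-cb^2/\epsilon^2)\le Ca^2\eta^2$$

for small $a$. The reference law does not depend on $U$. Hence the mutual information $I$ between $U$ and the sample is at most $Ca^2p$, which is at most $p$ for small $a$.

*The loss.* Fix $M\in\mathbb R^{p\times j}$. If $\sigma_j(M-U)\le t/\sqrt j$, some column of $M-U$ is within distance $t$ of the span of the others. Under the unconditioned Gaussian law, fix the other columns and project onto $k=p-j+1\ge p/j$ directions orthogonal to them. The maximal density times the volume of a ball bounds the probability for this column by $(3t^2p/k)^{k/2}$. For a small constant $t$, it follows that

$$\sup_MP\{\sigma_j(M-U)\le t/\sqrt j\}\le2j(3jt^2)^{p/(2j)}\le\exp(-4p).$$

Deleting columns cannot increase $\sigma_j$. Thus the event $\{\sigma_j(\widehat B-B)\le\epsilon t/\sqrt j\}$ has probability at most $\exp(-4p)$ under the product of the marginal laws of $U$ and $\widehat B$. By the data-processing form of Fano's inequality, its probability under the joint law is at most

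$$(I+\log2)/(4p)<1/2.$$

Some value of $U$ therefore gives the required model. Taking the smallest $b$, which is at most $b_0$ when $c_0$ is small, proves (4). ∎

### A.3 Auxiliary lemmas

By Theorem 1.1 of [12], the projection of $x$ onto any $k$-dimensional subspace has density at most $(CL)^k$. In particular, if $A\subset\mathbb R$ is nonempty and has at most $K^2$ points, then

$$E\operatorname{dist}(u^{\mathrm T}x,A)^2\ge c\|u\|^2\qquad(u\in\mathbb R^p).\tag{A3}$$

**Lemma A.1** Let $j,m\le K$. Let $S\subset\mathbb R^p$ have bounded dimension, and let $\Delta\in\mathbb R^{p\times j}$ have bounded norm, with $\sigma_j((I-P_S)\Delta)\ge\epsilon>0$. Let $Q_x$ be a polynomial on $\mathbb R^j$ of degree at most $m$ that depends measurably on $P_Sx$ alone. For each $\theta>0$ there is $c_\theta>0$ such that

$$P\{\|Q_x\|\ge1,\ |Q_x(\Delta^{\mathrm T}x)|\le c_\theta\epsilon^m\}\le\theta.$$

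*Proof.* Write $(I-P_S)\Delta=OT$, where $O$ has $j$ orthonormal columns orthogonal to $S$ and $\|T^{-1}\|\le1/\epsilon$. Put $\xi=O^{\mathrm T}x$ and $t_0=\Delta^{\mathrm T}P_Sx$, so that $\Delta^{\mathrm T}x=t_0+T^{\mathrm T}\xi$. Outside an event of probability $\theta/2$, both $\|\xi\|$ and $\|P_Sx\|$ are at most a constant $C_\theta$.

Fix such a value of $P_Sx$, and put $\widetilde Q(\xi)=Q_x(t_0+T^{\mathrm T}\xi)$. Since $\epsilon$ is bounded, inverting the substitution gives $\|Q_x\|\le C'_\theta\epsilon^{-m}\|\widetilde Q\|$. For $\widetilde Q\ne0$, the polynomial sublevel inequality [13] and equivalence of norms give

$$\operatorname{Leb}\{\|\xi\|\le C_\theta:|\widetilde Q(\xi)|\le u\|\widetilde Q\|\}\le C''_\theta u^{1/m}.$$

The pair $(P_Sx,\xi)$ has a bounded density. Integrating over $\|P_Sx\|\le C_\theta$ and taking $c_\theta$ small proves the lemma. ∎

**Lemma A.2** Let $\mathcal G$ be a class of functions $g:\mathbb R^p\to[-1,1]$ with at most $Cp$ real parameters. Suppose the relation $g(x)>u$ is a Boolean combination of a bounded number of polynomial inequalities in $x$, $u$ and the parameters, each of bounded degree. For the empirical mean $\mathbb P_n$ of independent copies of any pair $(x,\zeta)$,

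$$E\sup_{g\in\mathcal G}\big|\mathbb P_n\{g(x)\zeta\}-E\{g(x)\zeta\}\big|\le C\eta\,(E\zeta^2)^{1/2}.$$

*Proof.* A class of sets defined by $s$ inequalities of degree $d$ in $k$ parameters has VC dimension $O(k\log(2sd))$ [14]. Thus $\mathcal G$ has VC-subgraph dimension at most $Cp$. By Theorem 2.6.7 of [15], its uniform $L^2$ entropy at radius $t\le1$ is at most $Cp\log(2/t)$. The class $\{g\zeta\}$ has the same entropy bound relative to its envelope $|\zeta|$. The entropy-integral maximal inequality, Theorem 2.14.1 of [15], gives the result. ∎

The next lemma supplies a polynomial substitute for the distance to a finite set, whatever the spacing of its points. Put $d=2^K$.

**Lemma A.3** Let $h>0$ be bounded. Let $A\subset[-R,R]$ have between $1$ and $K$ points, at mutual distances at least $h$. There is a polynomial $f_{A,h}$ of degree at most $d$, with $\|f_{A,h}\|\le Ch^{-d}$, such that

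$$c\{\operatorname{dist}(r,A)/h\}^2\le f_{A,h}(r)\le C\{1+\operatorname{dist}(r,A)/h\}^d\qquad(r\in\mathbb R).$$

*Proof.* For $a\in A$, list the other points as $a_1,\dots,a_s$, with the distances $D_l=|a-a_l|$ nondecreasing. Define

$$F_a(r)=\frac{r-a}{h}\prod_{l=1}^s\Big(\frac{r-a_l}{a-a_l}\Big)^{2^{l-1}},\qquad f_{A,h}=\sum_{a\in A}F_a^2.$$

The degree of $F_a$ is $2^s\le d/2$, and every denominator has modulus at least $h$. This gives the bounds on the degree and the coefficients.

Put $u=1+\operatorname{dist}(r,A)/h$. If $a$ is a nearest point to $r$, every ratio $|r-a_l|/D_l$ lies in $[1/2,u]$. This proves the lower bound on $f_{A,h}$ and gives $|F_a(r)|\le u^{2^s}$.

Suppose instead that $a_k$ is a nearest point. The first factor and the ratios with $l<k$ have modulus at most $2uD_k/h$, and their exponents sum to $2^{k-1}$. The $k$th ratio has modulus at most $uh/D_k$ and exponent $2^{k-1}$. All later ratios have modulus at most $2u$. The powers of $D_k/h$ cancel, so $|F_a(r)|\le(2u)^{2^s}$. ∎

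### A.4 Proof of Theorem 3.2

In each step, $\mathbb P_n$ is the average over the current third of the sample, and we condition on the earlier steps. "With high probability" means with probability at least $1-\delta'$, where $\delta'=2^{-K-3}\delta$. Fewer than $2^{K+3}$ such events are used. If a required choice does not exist, the estimator returns an arbitrary fixed output. All choices are described by semialgebraic conditions, so they can be made measurably.

**Step 1: reduction, and proof of (c).** Since $Ex=0$,

$$\Gamma:=E(x\alpha_z^{\mathrm T})=\sum_{k<K}E(x\,\mathbb I\{z=k\})(\alpha_k-\alpha_K)^{\mathrm T}$$

has rank at most $K-1$. Bessel's inequality gives $\|\Gamma\|_F\le R$.

Put $w=y-(B+\Gamma)^{\mathrm T}x$. The vector $(x,w)$ has dimension at most $2p$ and bounded sub-Gaussian norm. Its second-moment matrix is $\operatorname{diag}(I_p,I_q+\Omega)$, where

$$\Omega=E(\alpha_z-\Gamma^{\mathrm T}x)(\alpha_z-\Gamma^{\mathrm T}x)^{\mathrm T}$$

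has rank at most $K$. By sub-Gaussian covariance concentration [16, Remark 5.40], the empirical second-moment matrix is within $C\eta$ of this matrix in operator norm, with high probability.

On this event, the least squares estimator $B_0$ satisfies $\|B_0-B-\Gamma\|\le C\eta$. The rank bound on $\Gamma$ now gives (c), and the same argument applies to the full sample.

The residual second-moment matrix is a Schur complement of the empirical matrix, so it is within $C\eta$ of $I_q+\Omega$. Let $V$ contain its leading $\min(K,q)$ orthonormal eigenvectors. For a unit vector $v$ orthogonal to them, Weyl's inequality gives $v^{\mathrm T}\Omega v\le C\eta$. By (A3), $v^{\mathrm T}\Omega v\ge c\|\Gamma v\|^2$. Hence

$$\|(B_0-B)(I-VV^{\mathrm T})\|\le C\eta^{1/2}.\tag{A4}$$

For the remaining subjects, the responses $V^{\mathrm T}(y-B_0^{\mathrm T}x)$ follow model (2) with coefficient matrix $B_1=(B-B_0)V$. For small $c_0$ we have $\|B_1\|_F\le R_1:=R+1$. Given an estimator $\widehat B_1$, return $\widehat B=B_0+\widehat B_1V^{\mathrm T}$. Then

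$$\widehat B-B=(\widehat B_1-B_1)V^{\mathrm T}+(B_0-B)(I-VV^{\mathrm T}).$$

Since $m_j\ge2$ for $j<K$, the term (A4) is absorbed in the bounds of (a) and (b). A subspace reported for $\widehat B_1$ is replaced by its inverse image under $V^{\mathrm T}$, which has the same codimension. We may therefore assume from now on that

$$q\le K,\qquad\|B\|_F\le R_1.$$

**Step 2: a subspace of bounded dimension.** We construct $S\subset\mathbb R^p$ of bounded dimension such that

$$\sigma_j((I-P_S)B)\le C\eta^{1/m_j}\qquad(1\le j\le q).\tag{A5}$$

First fix a set $J$ of $j$ responses. Until (A8), the symbols $y$, $B$ and $\alpha_k$ refer to these responses only. Put $m=m_j$, $D=\binom{m+j}{j}$ and $N=2D$. Identify polynomials of degree at most $m$ on $\mathbb R^j$ with their coefficient vectors in $\mathbb R^D$. Let $\mathbf 1$ represent the constant polynomial $1$, and let $\Phi(y)$ be the vector of monomials evaluated at $y$.

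*Test functions.* Let $\rho,\tau>0$. For matrices $\Delta_1,\dots,\Delta_N\in\mathbb R^{p\times j}$ and polynomials $H_1,\dots,H_N\in\mathbb R^D$, define

$$\psi_l(x)=H_l(\,\cdot-\Delta_l^{\mathrm T}x)\in\mathbb R^D,\qquad M(x)=\rho^2I+\sum_l\psi_l\psi_l^{\mathrm T},$$

$$G=\{x:\mathbf 1^{\mathrm T}M^{-1}\mathbf 1\le\tau^2/\rho^2\},\qquad\lambda_l=\psi_l^{\mathrm T}M^{-1}\mathbf 1,\qquad g_l=(\rho/\tau)\lambda_l\,\mathbb I_G.$$

We have the identities

$$\sum_l\lambda_l\psi_l=\mathbf 1-\rho^2M^{-1}\mathbf 1,\qquad\mathbf 1^{\mathrm T}M^{-1}\mathbf 1=\sum_l\lambda_l^2+\rho^2\|M^{-1}\mathbf 1\|^2.\tag{A6}$$

Thus $|g_l|\le1$, and $\|\rho^2M^{-1}\mathbf 1\|\le\tau$ on $G$. Let $\mathcal G$ consist of all the functions $g_l$ and $\mathbb I_G$ obtained in this way. By Cramer's rule, Lemma A.2 applies to $\mathcal G$, with constants independent of $\rho$ and $\tau$.

Call a matrix $\Delta$ *plausible* if $\|\Delta\|_F\le R_1$ and, for some $H\in\mathbb R^D$ with $\|H\|=1$,

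$$\sup_{g\in\mathcal G}|\mathbb P_n\{g(x)H(y-\Delta^{\mathrm T}x)\}|\le C_1\eta.$$

Since $D>K$, some nonzero polynomial $f$ of degree at most $m$ vanishes at every $\alpha_k$. For $H=f^\sharp/\|f^\sharp\|$, the variable $H(y-B^{\mathrm T}x)$ has conditional mean zero given $x$ and bounded variance. Lemma A.2 and Markov's inequality now show that, for suitable $C_1,C_2$ and small $c_0$, each of the following holds with high probability:

$$B\text{ is plausible},\qquad\sup_G|\mathbb P_n(G)-P(G)|\le\tfrac14,\qquad\mathbb P_n\|\Phi(y)\|\le C_2.\tag{A7}$$

Set $\tau=1/(4C_2)$ and $\rho=5NC_1\tau\eta$. Put $\epsilon=C_3\eta^{1/m}$, with $C_3$ large. Call $\Delta$ *far* from a subspace $S$ if $\sigma_j((I-P_S)\Delta)\ge\epsilon$.

*Claim. On (A7), there are no $N$ plausible matrices each of which is far from the column span of the others.*

Suppose $\Delta_1,\dots,\Delta_N$ are such matrices, with associated polynomials $H_l$. Let $S_l$ be the column span of the matrices other than $\Delta_l$. Hold all of these fixed, and let $x$ be a fresh covariate vector. Define

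$$M_l=M-\psi_l\psi_l^{\mathrm T},\qquad\Lambda_l=\frac{M_l^{-1}\mathbf 1}{\mathbf 1^{\mathrm T}M_l^{-1}\mathbf 1}.$$

The vector $\Lambda_l$ depends only on $P_{S_l}x$, and $\Lambda_l^{\mathrm T}\mathbf 1=1$.

Because $\sum_l\psi_l^{\mathrm T}M^{-1}\psi_l\le D$, some index $l$ has $\psi_l^{\mathrm T}M^{-1}\psi_l\le1/2$. For this index, $\psi_l\psi_l^{\mathrm T}\preceq M/2\preceq M_l$. If $x\notin G$, then $M_l\preceq M$ gives

$$\Lambda_l^{\mathrm T}M_l\Lambda_l=(\mathbf 1^{\mathrm T}M_l^{-1}\mathbf 1)^{-1}<\rho^2/\tau^2.$$

Consequently $G^c\subset\bigcup_l\mathcal E_l$, where

$$\mathcal E_l=\{\|\Lambda_l\|\le1/\tau,\ |\Lambda_l^{\mathrm T}\psi_l|\le\rho/\tau\}.$$

By Taylor's formula, $\Lambda_l^{\mathrm T}\psi_l=Q_l(\Delta_l^{\mathrm T}x)$ with

$$Q_l(t)=\sum_{|\gamma|\le m}\frac{(\Lambda_l)_\gamma}{\gamma!}\,(\partial^\gamma H_l)(-t).$$

The differential operator in this sum is the identity plus an operator that lowers the degree. When $\|\Lambda_l\|\le1/\tau$, its inverse is a finite Neumann series of bounded norm. Hence $\|Q_l\|\ge c_1$ on $\mathcal E_l$.

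Apply Lemma A.1 to $Q_l/c_1$ with $\theta=1/(4N)$. Since $\rho/\tau=5NC_1\eta$ and $\epsilon^m=C_3^m\eta$, a large $C_3$ gives $P(\mathcal E_l)\le1/(4N)$. Thus $P(G)\ge3/4$, and (A7) gives $\mathbb P_n(G)\ge1/2$. Plausibility and (A6) now yield

$$NC_1\eta\ge\mathbb P_n\sum_lg_l(x)H_l(y-\Delta_l^{\mathrm T}x)\ge\frac\rho\tau\big\{\mathbb P_n(G)-\tau\,\mathbb P_n\|\Phi(y)\|\big\}\ge\frac54NC_1\eta.$$

This contradiction proves the claim.

*Choosing the subspace.* Let $\mathcal N$ be a finite set of plausible matrices that approximates every plausible matrix within $\eta$ in Frobenius norm. Put $T=\lceil N/\delta'\rceil$.

In any $(T+1)$-tuple from $\mathcal N$, fewer than $N$ entries are far from the span of all the others. Otherwise $N$ of them would contradict the claim, since a matrix that is far from a space is also far from its subspaces. Now draw the entries independently from any distribution on $\mathcal N$. By exchangeability, the last entry is far from the span of the first $T$ with probability at most $\delta'$.

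The minimax theorem for finite games therefore supplies a distribution on $\mathcal N^T$ with the following property: each fixed member of $\mathcal N$ is far from the column span of the random tuple with probability at most $\delta'$. This distribution depends only on the data. Draw a tuple from it, and call its column span $S_J$. Applying the property to a member of $\mathcal N$ within $\eta$ of the true matrix, we obtain with high probability

$$\dim S_J\le jT,\qquad\sigma_j((I-P_{S_J})B_J)\le\epsilon+\eta,\tag{A8}$$

where $B_J$ denotes the columns indexed by $J$.

Let $S$ be the sum of the spaces $S_J$ over all nonempty $J$, and put $Z=(I-P_S)B$. By the Cauchy–Binet formula and the inequalities $\sigma_l(Z_J)\le\sigma_l(Z)$,

$$\prod_{l\le j}\sigma_l(Z)^2\le\sum_{|J|=j}\det(Z_J^{\mathrm T}Z_J)\le\binom qj\Big\{\prod_{l<j}\sigma_l(Z)^2\Big\}\max_{|J|=j}\sigma_j(Z_J)^2.$$

Hence

$$\sigma_j(Z)\le C\max_{|J|=j}\sigma_j(Z_J).\tag{A9}$$

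This holds for any matrix with at most $K$ columns. Together with (A8), it proves (A5).

**Step 3: estimating distances, and proof of (a).** Put $h_0=n^{-1/(2d)}=n^{-1/2^{K+1}}$. Consider pairs $(v,\beta)$ with $\|v\|=1$, $\beta\in S$ and $\|\beta\|\le R_1$. Write $u=Bv-\beta$.

For a polynomial $f$ of degree at most $d$, the variable $f^\sharp(v^{\mathrm T}y-\beta^{\mathrm T}x)$ has mean $Ef(v^{\mathrm T}\alpha_z+u^{\mathrm T}x)$. It is a combination of a bounded number of monomials in $y$ and the orthonormal coordinates of $P_Sx$, with coefficients at most $C\|f\|$. These monomials have bounded variances. By Chebyshev's inequality, with high probability,

$$\big|\mathbb P_nf^\sharp(v^{\mathrm T}y-\beta^{\mathrm T}x)-Ef(v^{\mathrm T}\alpha_z+u^{\mathrm T}x)\big|\le C\|f\|n^{-1/2}\tag{A10}$$

for all $f,v,\beta$. For $f=f_{A,h}$ and $h\ge h_0$, the right side is bounded.

Say that $h\in[h_0,2R_1]$ *passes* at $(v,\beta)$ if some set $A$ as in Lemma A.3 satisfies

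$$\mathbb P_nf_{A,h}^\sharp(v^{\mathrm T}y-\beta^{\mathrm T}x)\le C_4.$$

Let $\widehat s(v,\beta)$ be the infimum of the values that pass.

For large $C_4$, the value $h=\max(\|u\|,h_0)$ passes. To see this, take $A$ to be a maximal $h$-separated subset of $\{v^{\mathrm T}\alpha_k\}_{k\le K}$. By Lemma A.3, the mean in (A10) is then at most $CE(2+|u^{\mathrm T}x|/h)^d\le C$.

Conversely, suppose $h$ passes with a set $A$. Then (A10) and Lemma A.3 give

$$E\operatorname{dist}(v^{\mathrm T}\alpha_z+u^{\mathrm T}x,A)^2\le Ch^2.$$

Applying (A3) to the set $\{a-v^{\mathrm T}\alpha_k:a\in A,\ k\le K\}$ gives $\|u\|\le C_5h$. We have shown that, for all pairs $(v,\beta)$,

$$C_5^{-1}\|Bv-\beta\|\le\widehat s(v,\beta)\le\max(\|Bv-\beta\|,h_0).\tag{A11}$$

Choose any $\widehat B$ such that $\|\widehat Bv-\beta\|\le C_5\widehat s(v,\beta)$ for all pairs. By (A11), the true matrix is one solution. Define the observable quantity $\widehat r(v)=2C_5\inf_\beta\widehat s(v,\beta)$. The triangle inequality and the choice $\beta=P_SBv$ give

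$$\|(\widehat B-B)v\|\le\widehat r(v)\le2C_5\max\{\|(I-P_S)Bv\|,h_0\}.$$

By (A5), for each $j$ there is a subspace of codimension $j-1$ on whose unit sphere $\widehat r\le C(\eta^{1/m_j}+h_0)$. Let $\widehat{\mathcal V}_j$ be any subspace with this observable property. Together with (3), this proves (a).

**Proof of (b).** We remain in the reduced problem of Step 1. For $\|\Delta\|_F\le R_1$, a set $J$ of $j$ responses, and a polynomial $f$ on $\mathbb R^j$ of degree at most $m_j$ with $\|f\|=1$, consider

$$\mathcal T(\Delta,J,f)=\mathbb P_n\Big[\mathbb I\{\|\Delta^{\mathrm T}x\|\le2R_1\}\,(f^2)^\sharp\big((y-\Delta^{\mathrm T}x)_J\big)\Big].$$

Expand in monomials of $y$ and $\Delta^{\mathrm T}x$, and apply Lemma A.2 to each term. With high probability, $\mathcal T$ is uniformly within $C_6\eta$ of its mean

$$E\Big[\mathbb I\{\|\Delta^{\mathrm T}x\|\le2R_1\}\,f^2\big((\alpha_z+(B-\Delta)^{\mathrm T}x)_J\big)\Big].\tag{A12}$$

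Let $\widehat B$ be any $\Delta$ such that, for each $J$, some $f$ has $\mathcal T(\Delta,J,f)\le C_6\eta$. The true matrix qualifies, with $f$ vanishing at the projected intercepts. For the chosen matrix and polynomials, (A12) is at most $2C_6\eta$.

The indicator in (A12) equals one with probability at least $3/4$. Put $s=\sigma_j((B-\widehat B)_J)$. Each polynomial $f((\alpha_k)_J+\cdot)$ has norm at least $c$. If $s>0$, apply Lemma A.1 to these $K$ polynomials, with $S=\{0\}$ and $\theta=1/(4K)$. With probability at least $3/4$, all of them have modulus at least $cs^{m_j}$ at $(B-\widehat B)_J^{\mathrm T}x$.

Hence (A12) is at least $cs^{2m_j}$, and so $s\le C\eta^{1/(2m_j)}$. Applying (A9) to $\widehat B-B$ proves (b). ∎
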